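\documentclass[11pt,onecolumn]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{setspace}
\newenvironment{proof}{{\em Proof.} }{\hfill$\Box$\vspace{0.1in}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{On the additive approximability of scheduling with time restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Braun, Chung and Graham introduced the problem of minimizing the makespan of $n$ jobs on one processor when every unit time interval may meet at most $B$ jobs. The problem is NP-hard and has approximation schemes. We ask how small an additive error can be guaranteed in polynomial time, and we determine its exponent. For every fixed $B\geq 3$ we give an algorithm with error $O(n^{(B-3)/(2B-5)})$; for $B=3$ the error is at most $3$. For every fixed $B\geq 4$ and $\epsilon>0$, it is NP-hard to distinguish instances that need no idle time from instances that need idle time more than $n^{(B-3)/(2B-5)-\epsilon}$. When $B$ is part of the input we achieve error $O(\sqrt{C^*}\log(C^*+2))$, where $C^*$ is the optimal makespan, and the exponent $1/2$ is best possible unless $\mathsf{P}=\mathsf{NP}$.

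\vskip 2mm\noindent\textbf{Keywords:} Single-processor scheduling; Time restrictions; Additive approximation; Inapproximability
\vskip 2mm\noindent\textbf{Mathematics Subject Classification:} 90B35, 68W25, 68Q17
\end{abstract}

\section{Introduction}

In \textit{scheduling with time restrictions}, introduced by Braun, Chung and Graham \cite{BCG14}, a single processor runs $n$ jobs one after another. An integer $B\geq 2$ is given, and the \textit{$B$-constraint} requires every interval $[x,x+1)$ to meet at most $B$ jobs. The objective is the makespan. One may think of each job as occupying one of $B$ tools, which then needs one unit of time to be reset.

The total execution time does not depend on the schedule, so the scheduler controls only the idle time. A schedule within a factor $1+\epsilon$ of the optimum may still be idle for a time proportional to $n$ when no idle time is necessary. This suggests the following question. \emph{How much avoidable idle time must a polynomial-time algorithm accept?}

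Write $C^T$ for the makespan of a permutation $T$ and $C^*$ for the optimum. Braun, Chung and Graham \cite{BCG14,BCG16} analysed arbitrary permutations and the LPT order. Zhang, Ye, Chen and Chen \cite{ZYCC17} found permutations with $C^T\leq C^*+\frac12$ for $B=2$, with $C^T\leq\frac{B}{B-1}C^*+2$ for $B=3,4$, and with $C^T\leq\frac54C^*+2$ for $B\geq5$. Zhang, Chen, Chen and Chen \cite{ZCCC17} proved NP-hardness for $B=2$ and gave a PTAS for every constant $B$. Jaykrishnan and Levin \cite{JL21} obtained an EPTAS, which allows $B$ to be part of the input and also covers parallel processors. Thus a constant additive error is attainable for $B=2$, while for $B\geq3$ the best guarantees we know of are these approximation schemes.

In this paper we show that the answer is governed by the exponent
$$\alpha=\alpha(B)=\frac{B-3}{2B-5},$$
which equals $0,\frac13,\frac25,\frac37,\ldots$ for $B=3,4,5,6,\ldots$. For every fixed $B\geq3$, a permutation with $C^T\leq C^*+O(n^{\alpha})$ can be found in polynomial time. For every fixed $B\geq4$ no smaller exponent is possible unless $\mathsf{P}=\mathsf{NP}$, even on instances that need no idle time and whose numbers are written in unary. When $B$ is part of the input, we obtain $C^T\leq C^*+O(\sqrt{C^*}\log(C^*+2))$ with an absolute constant.

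The algorithms cut the schedule into blocks of $B-1$ jobs. The idle time then has two sources. The first is that some blocks are shorter than $1$. Minimizing this shortfall is a cardinality constrained form of extensible bin packing \cite{DKST98}, and it gives a lower bound for every schedule. The second is the cost of changing from one block to the next, which we bound by the length of a path in dimension $B-2$. Rounding to $g$ different execution times costs about $n/g$, and the path then costs about $g^{1-1/(B-2)}$. The two costs balance at $n^\alpha$, and the reduction builds instances in which this trade-off cannot be avoided.

Several of our tools are borrowed. The algorithms use the configuration LP of Gilmore and Gomory \cite{GG61}, its flow formulation \cite{V99}, repeated rounding in the manner of Karmarkar and Karp \cite{KK82}, and Few's strip method for short paths \cite{F55}. The reduction uses Behrend's idea \cite{B46} of excluding unwanted sums by digits and a quadratic form, which has served in hardness proofs before, for example in \cite{JKMS13}. We use it with matrix coefficients, so that the permitted sums are spread out in $B-2$ dimensions.

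Section 2 fixes the notation and relates idle time to blocks. Section 3 proves the hardness result. Sections 4 and 5 give the algorithms for constant $B$ and for input $B$, and Section 6 concludes.

\section{Problem description}

Let $S=\{S_1,\ldots,S_n\}$ be the jobs, let $s_i\geq0$ be the rational execution time, or length, of $S_i$, and put
$$P=P(S)=\sum_{i=1}^n s_i,\qquad k=B-1,\qquad t^+=\max\{t,0\}.$$
A schedule consists of a permutation $T=(S_{[1]},\ldots,S_{[n]})$ and idle times $d(i)\geq0$ between $S_{[i]}$ and $S_{[i+1]}$. Its makespan is $P+I$, where $I=\sum_i d(i)$. \emph{Window $i$} consists of the $k$ jobs that follow $S_{[i]}$, and its length is
$$w_i=s_{[i+1]}+\cdots+s_{[i+k]}.$$
The $B$-constraint asks for one unit of time between the end of $S_{[i]}$ and the start of $S_{[i+B]}$. Hence, as in \cite[Lemma 2.1]{ZCCC17}, a schedule is feasible if and only if
\begin{equation}\label{feas}
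w_i+d(i)+d(i+1)+\cdots+d(i+k)\geq1\qquad(1\leq i\leq n-B).
\end{equation}
The least makespan $C^T$ for a given $T$ is obtained by starting each job as early as possible. Thus $C^T=P$ if and only if $w_i\geq1$ for all $1\leq i\leq n-B$. Deleting or shortening jobs, with all start times kept, preserves feasibility.

Cutting a job longer than $1$ down to length $1$ does not change the solutions of (\ref{feas}), so we assume $s_i\leq1$. If $n\leq B$ then every permutation is optimal, so we assume $n>B$. Looking at every $B$th job gives $C^*\geq\max\{1,n/B-1\}$. Finally, we may add fewer than $k$ jobs of length zero to make $n$ a multiple of $k$. They can all be run at time $C^*+1$, so this raises the optimum by at most $1$. In the lemmas below, $n=km$.

A \emph{block} is an ordered list of $k$ jobs, written as the vector $x=(x_1,\ldots,x_k)$ of their lengths. Its length is $\sigma(x)=\sum_jx_j$ and its \emph{deficit} is $\delta(x)=(1-\sigma(x))^+$. Let $D=D(S)$ be the least total deficit of a partition of $S$ into $m$ blocks. By reading positions modulo $n$, we define window $i$ for all $1\leq i\leq n$. The next lemma extends the averaging argument used for $B=2$ in \cite{ZCCC17}.

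\begin{lem}\label{lower}
Every feasible schedule satisfies $kD\leq\sum_{i=1}^n(1-w_i)^+\leq B(I+1)$. In particular,
$$C^*\geq P+\frac kB D-1.$$
\end{lem}
\begin{proof}
The windows whose indices lie in one residue class modulo $k$ partition $S$ into blocks, which gives the first inequality. For $i\leq n-B$ we have $(1-w_i)^+\leq d(i)+\cdots+d(i+k)$, and each $d(j)$ occurs in at most $B$ of these bounds. Each of the other $B$ windows contributes at most $1$.
\end{proof}

This bound is nearly attained when neighbouring blocks are similar. Throughout, $\|\cdot\|$ is the $\ell_1$-norm.

\begin{lem}\label{upper}
If $T$ is the concatenation of blocks $x^1,\ldots,x^m$, then
$$C^T\leq P+\frac kB\sum_{t=1}^m\delta(x^t)+\sum_{t=1}^{m-1}\min\{1,\|x^{t+1}-x^t\|\}.$$
\end{lem}
\begin{proof}
Let $\Delta_t=\|x^{t+1}-x^t\|$. Wait for $\delta(x^t)/B$ after each job of $x^t$, and for a further $\min\{1,\Delta_t\}$ between $x^t$ and $x^{t+1}$. It suffices to check (\ref{feas}).

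Suppose $S_{[i]}$ is the $j$th job of $x^t$. Then $S_{[i+k]}$ is the $j$th job of $x^{t+1}$, so the further wait is counted in (\ref{feas}), and we may assume $\Delta_t<1$. Put $\sigma=\max\{\sigma(x^t),\sigma(x^{t+1})\}$. Window $i$ consists of the last $k-j$ jobs of $x^t$ and the first $j$ jobs of $x^{t+1}$, so $w_i\geq\sigma-\Delta_t$. The $B$ idle times add up to at least $(1-\sigma)+\Delta_t$, as required.
\end{proof}

We also need a standard rearrangement inequality.

\begin{lem}\label{opposite}
If $u_1\leq\cdots\leq u_m$ and $v_1\geq\cdots\geq v_m$, then the identity minimizes $\sum_t(1-u_t-v_{\pi(t)})^+$ over all permutations $\pi$.
\end{lem}
\begin{proof}
The function $\psi(t)=(1-t)^+$ is convex, so $\psi(u+v')+\psi(u'+v)\leq\psi(u+v)+\psi(u'+v')$ whenever $u\leq u'$ and $v\leq v'$. Hence exchanging an inverted pair of $\pi$ never increases the sum.
\end{proof}

\section{Hardness of additive approximation}

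This section proves the following result.

\begin{thm}\label{hard}
Fix $B\geq4$ and $\epsilon>0$. It is NP-hard to distinguish instances with $C^*=P$ from instances with $C^*>P+n^{\alpha-\epsilon}$. This holds even if all lengths lie in $(0,1]$ and have a common denominator bounded by a polynomial in $n$.
\end{thm}

Applying the theorem with $\epsilon/2$ shows that no polynomial or pseudo-polynomial algorithm has additive error $O(n^{\alpha-\epsilon})$ unless $\mathsf{P}=\mathsf{NP}$. We reduce from the following problem, which is NP-hard for every constant $\gamma\geq1$ \cite{BGLR93,DS14}.

\medskip\noindent\textbf{Gap Set Cover Problem:}

Given sets $E_1,\ldots,E_N$ with union $E=\{1,\ldots,|E|\}$ and an integer $1\leq K\leq N$, let $\tau$ be the least number of these sets that cover $E$. Distinguish $\tau\leq K$ from $\tau>\gamma K$.

\medskip
The scheduling instance will contain many copies of the set cover instance. In each copy, every element is represented by \emph{key} jobs. A window of length exactly $1$ that contains a key must select a set containing that element. Different selections give windows that are far apart, so the cost of moving between them measures the size of the cover.

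\medskip\noindent\textbf{Basic settings.} We may assume $\epsilon<\alpha$. Let $\ell=k-1\geq2$, so that $\alpha=(\ell-1)/(2\ell-1)$. Fix an integer $L\geq2$ with
\begin{equation}\label{chooseL}
\frac{(\ell-1)L-1}{(2\ell-1)L+\ell+7}>\alpha-\epsilon .
\end{equation}
Let $M\geq\max\{N,|E|,2\}$ be an integer, and put $H=M^{(\ell-1)L-1}$. The copies are indexed by
$$Y=\{y=(y_1,\ldots,y_\ell):\ y_j\in\{0,\ldots,M-1\}^L,\ \text{the first entry of $y_2$ is }0\}.$$
Thus $|Y|=M^LH$. We regard a pair $\xi=(y,e)\in Y\times E$ as a vector in $\mathbb Z^{\ell L+1}$. For $1\leq j\leq\ell$, let $\Pi_j$ be the permutation matrix that exchanges $y_1$ with $y_j$ and fixes all other coordinates; $\Pi_1$ is the identity. Put $A_j=2\Pi_1+\Pi_j$. Each $A_j$ is symmetric with eigenvalues in $\{1,3\}$, and so is positive definite. The vector $A_j\xi$ begins with $2y_1+y_j$ and ends with $3e$, and only its last entry depends on $e$.

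\medskip\noindent\textbf{Codes.} A code is one of the integer vectors defined below. It has $r=\ell L+\ell+4$ coordinates, divided in this order into a \emph{linear} part ($\ell L+1$ coordinates), a \emph{set} coordinate, a \emph{colour} part ($\ell$ coordinates), a \emph{mirror} coordinate and a \emph{quadratic} coordinate. Let $c_1=1$, $c_2=-1$ and $c_j=0$ for $j\geq3$. Let $\mathbf f$ be the first unit vector of $\mathbb Z^{\ell L+1}$ and $\mathbf u_j$ the $j$th unit vector of $\mathbb Z^\ell$. For $\xi=(y,e)$, for $v$ with $e\in E_v$, and for $1\leq j\leq\ell$, define
$$
\begin{array}{lrcl}
\text{filler:} & o&=&(\mathbf 0,\ 0,\ \mathbf 0,\ 1,\ 0),\\
\text{partner:} & a_j(\xi,v)&=&(A_j\xi+c_jv\mathbf f,\ c_jv,\ \mathbf u_j,\ 0,\ \xi^{\top}A_j\xi),\\
\text{key:} & b(\xi)&=&-\sum_{j=1}^\ell a_j(\xi,v),\\
\text{mirror partner:} & \bar a_j(\xi,v)&=&-a_j(\xi,v)-(\ell-1)o,\\
\text{mirror key:} & \bar b(\xi)&=&-\sum_{j=1}^\ell\bar a_j(\xi,v).
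\end{array}
$$
Since $\sum_jc_j=0$, the codes $b(\xi)$ and $\bar b(\xi)$ do not depend on $v$.

\medskip\noindent\textbf{Execution times.} The quadratic coordinate of a code is $O(M^2)$ and all others are $O(M)$. So there is a positive integer $\kappa$, depending only on $k$ and $L$, such that with $Q=\kappa M$ every code $z$ satisfies
\begin{equation}\label{digits}
|z_i|\leq\frac{Q}{8k}\quad(i<r),\qquad |z_r|\leq\frac{Q^2}{8k}.
\end{equation}
Put $\omega_i=Q^{-i}$ for $0\leq i<r$ and $\omega_r=Q^{-r-1}$. A job with code $z$ has length
$$s(z)=\frac1k+\varphi(z),\qquad\text{where }\varphi(z)=\sum_{i=1}^r z_i\omega_i.$$

\noindent\textbf{Jobs.} Let $R=Q^{r+2-L}$, and let $\nu(e)$ be the number of sets that contain $e$. For each $\xi=(y,e)\in Y\times E$ there are
\begin{itemize}
\item $R$ jobs with code $b(\xi)$ and $R$ jobs with code $\bar b(\xi)$;
\item $R$ jobs with code $a_j(\xi,v)$ and $R$ jobs with code $\bar a_j(\xi,v)$, for each $j$ and each $v$ with $e\in E_v$;
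\item $R(\nu(e)-1)\ell(\ell-1)$ fillers.
\end{itemize}
In addition there are $kKH$ \emph{unit jobs} in all, which have length $1$ and no code.

\medskip
Call a block or a window \emph{exact} if its length is $1$. In each of the following blocks the $k$ codes sum to zero, so these blocks are exact:
\begin{align*}
X(\xi,v)&=(a_1(\xi,v),\ldots,a_\ell(\xi,v),b(\xi)),\\
\bar X(\xi,v)&=(\bar a_1(\xi,v),\ldots,\bar a_\ell(\xi,v),\bar b(\xi)),\\
F_j(\xi,v)&=(a_j(\xi,v),\bar a_j(\xi,v),o,\ldots,o).
\end{align*}
Suppose we select for each element $e$ an index $v(e)$ with $e\in E_{v(e)}$. The jobs that have codes then split into $R$ copies of each of the blocks
\begin{equation}\label{split}
X(\xi,v(e)),\qquad \bar X(\xi,v(e)),\qquad F_j(\xi,v)\quad(1\leq j\leq\ell,\ e\in E_v,\ v\neq v(e)),
\end{equation}
where $\xi=(y,e)$ runs over $Y\times E$. Consequently,
\begin{equation}\label{balance}
k\mid n,\qquad D=0,\qquad kP-n=(k-1)kKH.
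\end{equation}

We first record the arithmetic properties of the construction.

\begin{lem}\label{arith}
(a) Every code $z$ satisfies $|\varphi(z)|\leq\frac1{4k}$. In particular, all lengths lie in $(0,1]$.

(b) Let $z\neq0$ be a sum, with signs, of at most $k$ codes, and let $z_p$ be its first nonzero coordinate. Then $\varphi(z)$ has the sign of $z_p$, and $|\varphi(z)|\geq\omega_p/2$.

(c) An exact window contains no unit job, and its codes sum to zero. Every other window has $|w_i-1|\geq\omega_r$.

(d) Let $e\in E_v$, $e'\in E_{v'}$ and $(y,v)\neq(y',v')$. Then
$$\|X((y,e),v)-X((y',e'),v')\|\geq Q^{-L}/2,$$
where the blocks are read as vectors of lengths.
\end{lem}
\begin{proof}
By (\ref{digits}), every code has $|z_i|\omega_i\leq\omega_{i-1}/(8k)$ for all $i$. Also $\sum_{i>p}\omega_{i-1}\leq2\omega_p$. Taking $p=0$ gives (a). In (b), the coordinates after $p$ contribute at most $\omega_p/4$ in absolute value, while $|z_p|\geq1$.

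For (c), a window with a unit job has length at least $1+\frac{3\ell}{4k}\geq\frac32$. For any other window, $w_i-1=\varphi(z)$, where $z$ is the sum of its codes. This is an integer multiple of $\omega_r$, and by (b) it vanishes only if $z=0$.

For (d), by (b) it suffices to show that the first $L$ coordinates of the codes $a_1(\xi,v),\ldots,a_\ell(\xi,v)$ determine $(y,v)$. Let $t$ be the first entry of $y_1$. The first coordinates of $a_1$ and $a_2$ are $3t+v$ and $2t-v$, which determine $v$. Then $a_1$ gives $3y_1$, and $a_j$ gives $2y_1+y_j$ for each $j\geq2$.
\end{proof}

\begin{lem}\label{rigid}
If an exact window contains a key $b(\xi)$ with $\xi=(y,e)$, then its codes are those of $X(\xi,v)$ in some order, for some $v$ with $e\in E_v$.
\end{lem}
\begin{proof}
The codes of the window sum to zero. The mirror coordinate is $0$ for a key, $\ell(\ell-1)$ for a mirror key, and at least $-(\ell-1)$ for every code. If the window also contained a mirror key, its mirror coordinates would sum to at least $\ell(\ell-1)-(\ell-1)^2>0$. So it contains none.

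The colour part of $b(\xi)$ is $(-1,\ldots,-1)$. The colour entries of a partner sum to $1$, and those of a key, a mirror partner or a filler sum to at most $0$. Hence the other $\ell$ jobs are partners, one of each colour, say $a_j(\xi_j,v_j)$ for $1\leq j\leq\ell$.

The set coordinate gives $v_1=v_2$; call this value $v$. The linear part and the quadratic coordinate now give
$$\sum_jA_j(\xi_j-\xi)=0,\qquad\sum_j(\xi_j^{\top}A_j\xi_j-\xi^{\top}A_j\xi)=0.$$
By the symmetry of the $A_j$,
$$\sum_j(\xi_j-\xi)^{\top}A_j(\xi_j-\xi)=\sum_j(\xi_j^{\top}A_j\xi_j-\xi^{\top}A_j\xi)-2\xi^{\top}\sum_jA_j(\xi_j-\xi)=0.$$
Positive definiteness forces $\xi_j=\xi$ for all $j$. Since $a_1(\xi,v)$ occurs in the instance, $e\in E_v$. For $j\geq3$ the code $a_j(\xi,v_j)$ does not depend on $v_j$, so it equals $a_j(\xi,v)$.
\end{proof}

We can now prove the two directions of the reduction. Set
$$\gamma=8\,k!\,\kappa^L(k^2+4B+1),$$
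a constant that depends only on $B$ and $\epsilon$.

\begin{lem}\label{yes}
If $\tau\leq K$, then $C^*=P$.
\end{lem}
\begin{proof}
Call a list of exact blocks a \emph{chain} if, for every $j$, the partial sum $x_1+\cdots+x_j$ is non-decreasing along the list. A window inside a chain is either one of its blocks or consists of the last $k-j$ jobs of a block $x$ and the first $j$ jobs of the next block $x'$. In the second case its length is $1+\sum_{i\leq j}(x'_i-x_i)$. So all windows inside a chain have length at least $1$.

Select the indices $v(e)$ from a cover with at most $K$ sets. We arrange the blocks (\ref{split}) into at most $2KH+1$ chains.

All blocks of the form $F_j(\xi,v)$, sorted by the length of their first job, form a single chain. Indeed, their other partial sums are constant, because $a_j(\xi,v)+\bar a_j(\xi,v)=-(\ell-1)o$.

Next fix an index $v$ of the cover and fix $(y_2,\ldots,y_\ell)$. There are at most $KH$ such choices. Sort the corresponding blocks $X((y,e),v)$ with $v(e)=v$ lexicographically by $(y_1,e)$. For each $j\leq\ell$, the code $a_j$ is lexicographically non-decreasing along this list. If $y_1$ increases, then so does $2y_1+y_j$. If only $e$ increases, then the first coordinate to change is $3e$. By Lemma \ref{arith}(b), each of the first $k-1$ lengths is non-decreasing, so the list is a chain. The corresponding blocks $\bar X$, taken in the reverse order, form a chain as well.

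Concatenate the chains with a unit job between any two neighbours, and put the unused unit jobs at the end. There are enough unit jobs, since $kKH\geq2KH$. Each window in (\ref{feas}) contains a unit job or lies inside a chain, so no idle time is needed.
\end{proof}

\begin{lem}\label{no}
If $\tau>\gamma K$, then $C^*\geq P+H$.
\end{lem}
\begin{proof}
Take any feasible schedule, and let $W=\sum_{i=1}^n|w_i-1|$. By (\ref{balance}) and Lemma \ref{lower},
\begin{equation}\label{Wup}
W=(kP-n)+2\sum_{i=1}^n(1-w_i)^+\leq k^2KH+2B(I+1).
\end{equation}
We claim that
\begin{equation}\label{Wlow}
W\geq\frac{\tau|Y|Q^{-L}}{8\,k!}-1.
\end{equation}
Call $y\in Y$ \emph{good} if, for every $e\in E$, some exact window contains a key $b(y,e)$. Otherwise call $y$ \emph{bad}.

\emph{Case 1: at least half of the members of $Y$ are bad.} For a bad $y$ there is an $e$ such that none of the $R$ windows beginning with a key $b(y,e)$ is exact. By Lemma \ref{arith}(c), these windows contribute at least $R\omega_r=Q^{1-L}\geq\tau Q^{-L}$ to $W$. Different $y$ give different windows, and (\ref{Wlow}) follows.

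\emph{Case 2: at least half of the members of $Y$ are good.} Say that $(y,v)$ is \emph{visited} if some window is a rearrangement of $X((y,e),v)$ for some $e\in E_v$. If $y$ is good, then by Lemma \ref{rigid} the sets $E_v$ with $(y,v)$ visited cover $E$. So at least $\tau|Y|/2$ pairs are visited.

Define $\zeta_i\in\mathbb R^k$ by letting its $j$th entry be the length of the job of window $i$ whose position is congruent to $j$ modulo $k$. This is well defined because $k\mid n$. Passing from $\zeta_i$ to $\zeta_{i+1}$ changes only one entry, from $s_{[i+1]}$ to $s_{[i+k+1]}$. Therefore
\begin{equation}\label{walk}
\sum_{i=1}^{n-1}\|\zeta_{i+1}-\zeta_i\|=\sum_{i=1}^{n-1}|w_{i+1}-w_i|\leq2W.
\end{equation}
For each visited pair choose a window $i$ that witnesses it. Then $\zeta_i$ arises from a block $X((y,e),v)$ by one of the $k!$ permutations of the coordinates. At least $\tau|Y|/(2\,k!)$ visited pairs use the same permutation. By Lemma \ref{arith}(d), their points $\zeta_i$ are at mutual distance at least $Q^{-L}/2$. The path $\zeta_1,\ldots,\zeta_n$ passes through all of them, so (\ref{walk}) gives
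$$2W\geq\Big(\frac{\tau|Y|}{2\,k!}-1\Big)\frac{Q^{-L}}2.$$
This proves (\ref{Wlow}).

Since $|Y|Q^{-L}=H/\kappa^L$ and $\tau>\gamma K$, inequality (\ref{Wlow}) yields $W\geq(k^2+4B+1)KH-1$. Together with (\ref{Wup}), this gives $2B(I+1)\geq4BH$. Hence $I\geq2H-1\geq H$.
\end{proof}

It remains to count the jobs. We have
$$M\leq n=O(|Y|M^2R)=O\big(M^{(2\ell-1)L+\ell+7}\big).$$
By (\ref{chooseL}), there is a constant $M_0\geq2$ such that $H>n^{\alpha-\epsilon}$ whenever $M\geq M_0$. Take $M=\max\{N,|E|,M_0\}$. The construction then runs in polynomial time, and the lengths have the common denominator $kQ^{r+1}$, which is polynomial in $n$. Theorem \ref{hard} now follows from Lemmas \ref{yes} and \ref{no}.

\section{An algorithm for any constant $B\geq3$}

We next show that the exponent $\alpha$ is attained.

\begin{thm}\label{alg}
For every fixed $B\geq3$, a permutation $T$ with $C^T\leq C^*+O(n^{\alpha})$ can be found in polynomial time. For $B=3$, a permutation with $C^T\leq C^*+3$ can be found in $O(n\log n)$ time.
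\end{thm}

In this section the implied constants depend on $B$. After adding zero jobs we have $n=km$, and by Lemma \ref{lower} it is enough to find $T$ with
\begin{equation}\label{goal}
C^T\leq P+\frac kBD+O(n^\alpha).
\end{equation}

Suppose first that $B=3$. Sort the jobs so that $s_1\leq\cdots\leq s_n$, and use the blocks $x^t=(s_t,s_{n+1-t})$ for $1\leq t\leq n/2$. Any partition into pairs matches the increasing list of all $n$ lengths with the decreasing list, counting each pair twice. So by Lemma \ref{opposite} our blocks have total deficit $D$. Moreover $\sum_t\|x^{t+1}-x^t\|\leq s_n-s_1\leq1$. Lemmas \ref{upper} and \ref{lower} give $C^T\leq P+\frac23D+1\leq C^*+2$. If a zero job had to be added, the error is at most $3$.

For larger $B$ we obtain the blocks from a linear program. Let $V$ be the set of different lengths in $S$, and let $n_v$ be the number of jobs of length $v$. A \emph{pattern} is a vector $x\in V^k$, and $n_v(x)$ is the number of its entries equal to $v$. Define
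$$LP(S)=\min\Big\{\sum_x\delta(x)z_x:\ \sum_xn_v(x)z_x=n_v\ \ (v\in V),\ \ z\geq0\Big\}.$$
Clearly $LP(S)\leq D(S)$. Neither quantity increases when all lengths are rounded up to a common grid. The next lemma does not need $k$ to be constant.

\begin{lem}\label{lp}
Suppose $S$ has $km$ jobs whose lengths lie in $[0,1]$, are multiples of $1/q$ for an integer $q$, and take at most $g$ values. In time polynomial in $km$ and $q$, one can split $S$ into blocks having at most $g$ different patterns and a remainder $S^\circ$ of at most $kg$ jobs, so that the total deficit of the blocks is at most $LP(S)-LP(S^\circ)$.
\end{lem}
\begin{proof}
Form an acyclic network with nodes $(j,\sigma)$, where $0\leq j\leq k$ and $\sigma\in\{0,1/q,\ldots,j\}$. For $j<k$ and $v\in V$, put an arc labelled $v$ from $(j,\sigma)$ to $(j+1,\sigma+v)$. Patterns correspond to paths from $(0,0)$ to the last layer, and the deficit of a pattern depends only on the final node. So the LP is a minimum cost flow problem with the side constraints that the arcs labelled $v$ carry total flow $n_v$. This is a linear program of polynomial size.

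Solve it, decompose the flow into polynomially many paths, and compute a basic optimal solution $z$ of the original LP restricted to these patterns. At most $g$ variables are positive. Take $\lfloor z_x\rfloor$ blocks of each pattern $x$. The fractional parts $z_x-\lfloor z_x\rfloor$ sum to at most $g$, and they form a feasible solution for the remaining jobs.
\end{proof}

Now let $B\geq4$, so that $k\geq3$. Put
$$h=\lceil n^{1/(2k-3)}\rceil,\qquad g=h^{k-1},\qquad g'=h^{k-2}.$$
Then $n/g\leq g'$, $h\leq g'$ and $g'=O(n^\alpha)$. Call $(x_1,\ldots,x_{k-1})$ the \emph{head} of a block $x$, and let $u(x)$ be the sum of its head. The algorithm has four steps.

\textbf{Step 1 (rounding).} Round every length up to a multiple of $1/g$, and call the resulting instance $S'$.

\textbf{Step 2 (forming blocks).} Apply Lemma \ref{lp} to $S'$. Round the lengths in the remainder up to multiples of $1/g'$ and apply the lemma to these jobs. Divide the second remainder into blocks arbitrarily. Then give all jobs their lengths in $S'$ again.

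\textbf{Step 3 (rematching).} Sort the blocks by non-decreasing $u(x)$, keeping equal heads together. Redistribute the last jobs among the blocks so that $x_k$ is non-increasing along this list.

\textbf{Step 4 (ordering).} Partition $[0,1]^{k-2}$ into $g'$ cubical cells of side $1/h$. Group the blocks by the cell that contains $(x_1,\ldots,x_{k-2})$, keeping the order of Step 3 within each group. Concatenate the groups to obtain $T$.

\begin{lem}\label{deficit}
With the lengths of $S'$, the blocks of $T$ have total deficit at most $D(S)+O(g')$, and they have at most $2(g+1)$ different heads.
\end{lem}
\begin{proof}
The instance $S'$ has at most $g+1$ different lengths. So the first application of Lemma \ref{lp} uses at most $g+1$ patterns and leaves at most $k(g+1)$ jobs, which end up in at most $g+1$ blocks. Steps 3 and 4 do not change the heads. This proves the second claim.

Before the lengths are restored in Step 2, the blocks from the two applications have total deficit at most $LP(S')\leq D(S)$. The second remainder forms at most $g'+1$ blocks, each of deficit at most $1$. Restoring the lengths adds at most $k(g+1)/g'\leq2kh\leq2kg'$. By Lemma \ref{opposite}, Step 3 does not increase the total deficit.
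\end{proof}

\begin{lem}\label{path}
With the lengths of $S'$, the blocks $x^1,\ldots,x^m$ of $T$ satisfy
$$\sum_{t=1}^{m-1}\min\{1,\|x^{t+1}-x^t\|\}=O(g').$$
\end{lem}
\begin{proof}
The steps from one group to the next contribute at most $g'$. Let $x,x'$ be consecutive blocks of one group, and put $\rho=\sum_{j\leq k-2}|x'_j-x_j|$. Since $u(x')\geq u(x)$, we have $|x'_{k-1}-x_{k-1}|\leq\rho+u(x')-u(x)$. Since also $x'_k\leq x_k$,
$$\|x'-x\|\leq2\rho+\big(u(x')-u(x)\big)+(x_k-x'_k).$$
The last two terms telescope to at most $k$ in each group, and so to at most $kg'$ in all. We always have $\rho\leq k/h$, and $\rho=0$ if the two heads are equal. Equal heads are consecutive in $T$, so by Lemma \ref{deficit} the terms $2\rho$ add up to at most $4k(g+1)/h\leq8kg'$.
\end{proof}

We have $P(S')\leq P+n/g\leq P+g'$. By Lemmas \ref{upper}, \ref{deficit} and \ref{path}, the makespan of $T$ for $S'$ is at most $P+\frac kBD(S)+O(g')$. Returning to the original lengths only shortens jobs. This proves (\ref{goal}) and Theorem \ref{alg}.

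The same arguments determine, with no complexity assumption, the exponent of the error in Lemma \ref{lower}.

\begin{cor}\label{formula}
For fixed $B\geq3$ and $n$ divisible by $B-1$,
$$C^*=P+\frac{B-1}{B}D+O(n^\alpha).$$
For $B\geq4$ the exponent $\alpha$ cannot be replaced by a smaller one.
\end{cor}
\begin{proof}
The formula combines Lemma \ref{lower} with (\ref{goal}). For the second statement, apply the construction of Section 3 to $\gamma+1$ disjoint singletons with $K=1$, and let $M$ grow. By (\ref{balance}) and Lemma \ref{no}, this gives arbitrarily large instances with $D=0$ and $C^*>P+n^{\alpha-\epsilon}$.
\end{proof}

\section{An algorithm for an input $B$}

Since $\alpha(B)$ tends to $1/2$, one may hope for an error of about $\sqrt{C^*}$ uniformly in $B$. In this section all implied constants are absolute.

\begin{thm}\label{input}
When $B\geq2$ is part of the input, a permutation $T$ with
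$$C^T\leq C^*+O\big(\sqrt{C^*}\log(C^*+2)\big)$$
can be found in polynomial time. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm has additive error $O((C^*)^{1/2-\epsilon})$ for a constant $\epsilon>0$.
\end{thm}

The second statement follows from Theorem \ref{hard}, by fixing $B$ with $\alpha(B)>1/2-\epsilon$ and noting that $1\leq C^*\leq2n$ for the instances there.

For the first statement, let $n=km$ and $s_1\geq\cdots\geq s_n$. Put
$$\lambda=\big\lceil\sqrt{\max\{P,m,4\}}\,\big\rceil,\qquad\Lambda=\lambda^2.$$
As $P\leq C^*$, $m\leq2n/B\leq2(C^*+1)$ and $C^*\geq1$, we have $\Lambda=O(C^*)$. Note that $s_i\leq\Lambda/i$ for all $i$.

We shall round the lengths separately on each dyadic range of indices. When $k$ is much larger than $\Lambda$ there are too many such ranges, so we first merge most of them. Let
$$Z=\{S_i:\ \Lambda^2<i\leq k/\Lambda\}.$$
Let $S'$ be obtained from $S$ by giving each job of $Z$ the average length $\mu$ of the jobs of $Z$; put $\mu=0$ if $Z$ is empty. All jobs of $Z$ have length at most $1/\Lambda$, and $P(S')=P$.

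\begin{lem}\label{average}
(a) $D(S')\leq D(S)+3$.

(b) A feasible schedule for $S'$ can be turned in polynomial time into one for $S$ whose makespan is larger by at most $2$.
\end{lem}
\begin{proof}
If $\mu=0$ then $S'=S$, so assume $\mu>0$.

(a) Take an optimal partition of $S$. Suppose block $t$ contains $z_t$ jobs of $Z$, of total length $p_t$. Since $\sum_tp_t/\mu=|Z|$, we can round each $p_t/\mu$ up or down to an integer $z'_t$ so that $\sum_tz'_t=|Z|$. Replace the jobs of $Z$ in block $t$ by $z'_t$ jobs of length $\mu$. Each block loses length at most $\mu$, for a total of at most $m\mu\leq1$.

Block $t$ now has $(z'_t-z_t)^+$ jobs too many. These surpluses add up to at most $|Z|\leq k/\Lambda\leq k/4$. In each original block, fewer than $k/2$ jobs are longer than $2\Lambda/k$, and at most $k/4$ jobs belong to $Z$. So each block has at least $k/4$ jobs outside $Z$ of length at most $2\Lambda/k$. Move such jobs from the blocks with too many jobs to those with too few, until all have $k$ jobs. The total length moved is at most $(k/\Lambda)(2\Lambda/k)=2$. Altogether the deficit grows by at most $3$.

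(b) The numbers $s_i-\mu$ with $S_i\in Z$ lie in $[-1/\Lambda,1/\Lambda]$ and sum to zero. Order them so that all partial sums lie in the same interval: take a non-positive term when the current sum is non-negative, and a positive term otherwise. Put the jobs of $Z$ in this order into the positions of the averaged jobs, keeping the idle times. Each window in (\ref{feas}) changes in length by a difference of two partial sums, hence by at most $2/\Lambda$. Adding idle time $2/\Lambda$ after every $k$th job restores (\ref{feas}), at a cost of at most $2m/\Lambda\leq2$.
\end{proof}

\begin{lem}\label{few}
The lengths of $S'$ can be rounded up in polynomial time to multiples of $1/n$ in $[0,1]$, so that the resulting instance $S''$ has $O(\lambda\log\Lambda)$ different lengths and $P(S'')\leq P+O(\lambda\log\Lambda)$.
\end{lem}
\begin{proof}
For each $j\geq0$, consider the jobs $S_i\notin Z$ with $2^j\leq i<2^{j+1}$. Their lengths are at most $\lambda^2/2^j$. Round them up to multiples of $\lambda/2^j$, and replace any value above $1$ by $1$. This leaves at most $\lambda+1$ values in the range and adds at most $\lambda$ to the total length.

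A job $S_i\notin Z$ has $i\leq\Lambda^2$ or $k/\Lambda<i\leq km\leq k\Lambda$. So only $O(\log\Lambda)$ values of $j$ occur. The jobs of $Z$ contribute one more length. Finally, round all lengths up to multiples of $1/n$. This adds at most $1$ to the total and does not increase the number of values.
\end{proof}

Let $g=O(\lambda\log\Lambda)$ be the number of different lengths in $S''$. Apply Lemma \ref{lp} to $S''$, and divide the remainder arbitrarily into at most $g$ blocks. The total deficit is at most $D(S'')+g\leq D(S)+3+g$. List the blocks with equal patterns together, so that the pattern changes at most $2g$ times. Lemma \ref{upper} gives a schedule for $S''$ with makespan at most
$$P(S'')+\frac kB\big(D(S)+3+g\big)+2g=P+\frac kBD(S)+O(\lambda\log\Lambda).$$
Shorten the jobs to their lengths in $S'$ and apply Lemma \ref{average}(b). By Lemma \ref{lower}, the resulting schedule for $S$ has makespan at most $C^*+O(\lambda\log\Lambda)$. This proves Theorem \ref{input}.

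\section{Conclusion}

For single-processor scheduling with time restrictions, a constant additive error is attainable in polynomial time for $B=2$ \cite{ZYCC17} and for $B=3$. Unless $\mathsf{P}=\mathsf{NP}$, these are the only such values: for each fixed $B\geq4$ the best exponent of the error is $(B-3)/(2B-5)$, and for an input $B$ it is $1/2$. Our bounds leave factors of order $n^{o(1)}$ undecided. In particular, we do not know whether an error $o(n^{1/3})$ is attainable for $B=4$, or whether the logarithm in Theorem \ref{input} can be removed.

\end{document}
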